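# Repeated Dualization of Vector Variational Inequalities with Set-Valued Maps: Nontermination and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sequence of problems obtained by dualizing a generalized vector variational inequality again and again. Their solution sets increase, and their union is the solution set of a problem equivalent to its own dual. For scalar maps with compact graph, the sequence becomes stationary after one dualization. In contrast, for every closed pointed convex cone not contained in a line, we construct a map of one real variable, with finite graph, whose iterated Fenchel conjugates never repeat. For the Pareto order in a certain fixed dimension, and for graphs consisting of a fixed number of rational points, it is undecidable whether the conjugates ever repeat. It is also undecidable whether any of the iterated dual problems has a solution.

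**Keywords** Vector variational inequalities · Set-valued maps · Iterated conjugate maps · Pentagram · Undecidability

## 1 Introduction

Mosco's duality for variational inequalities [1] is symmetric: dualizing twice gives back the original problem. Vector versions were proposed in [2, 3]. Sach, Kim, Tuan and Lee [4] found counterexamples to these versions and introduced a corrected dual problem, built on the conjugate map of Tanino and Sawaragi [5]. They showed, without convexity, that every primal solution yields a dual solution. Their converse requires $F^{**}(x_0)\subset F(x_0)$. Since their dual problem has the same form as the primal one, it can be dualized in turn. This raises the question studied here: *how many dualizations are needed before the symmetry is restored?*

For the classical conjugate one dualization is enough, because $f^{***}=f^*$. Likewise, for set-valued conjugates defined by lattice operations, the biconjugate is the closed convex hull [6], so further iteration gives nothing new. Other work on duality for vector variational inequalities, such as [7, 8], concerns a single dualization. We know of no study of the higher conjugates defined by efficient points.

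Theorem 2.1 shows that the symmetry is always restored in the limit. Our main results show that it need not be restored at any finite stage. In Theorem 4.1, valid for every closed pointed convex cone not contained in a line, each biconjugation adds exactly five points to a finite graph. In Theorem 5.1, valid for $\mathbb R^m_+$ with one fixed large $m$, each biconjugation performs one step of a counter machine. These two theorems concern nonconvex maps and efficiency; we make no claim about weak or Benson proper efficiency. The first uses the nested pentagons familiar from the pentagram map [9]. The second uses Morita's reversible machines [10] and the well-known idea of running a machine by piecewise linear dynamics (see e.g. [11]).

## 2 Iterated Dual Problems of Generalized Vector Variational Inequalities

We adopt the setting of [4]. Let $Y$ be a topological vector space, $0\in C\subset Y$ and $C_0=C\setminus\{0\}$. Let $\mathcal U$ be a family of maps from a set $X$ to $Y$, and let $F:X\to2^Y$ and $G:X\to2^{\mathcal U}$. With $\operatorname{Max}A=\{a\in A:(A-a)\cap C_0=\emptyset\}$, put
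$$F^*(u)=\operatorname{Max}\bigcup_{x\in X}[u(x)-F(x)],\qquad F^{**}(x)=\operatorname{Max}\bigcup_{u\in\mathcal U}[u(x)-F^*(u)].$$
Continuing in this way gives $F^{(0)}=F$, $F^{(1)}=F^*$, $F^{(2)}=F^{**}$, and so on. Let $S_n$ be the graph of $F^{(n)}$.

We identify $(u,v)\in\mathcal U\times Y$ with the map $h=u(\cdot)-v$. A point $(x,y)$ is *incident* with $h$ if $h(x)=y$, and it *blocks* $h$ if $h(x)-y\in C_0$. For a graph $S\subset X\times Y$, the definitions then read as follows.

- $S^*$ consists of the maps $h$ incident with some point of $S$ and blocked by no point of $S$.
- $S^{**}$ consists of the points incident with some $h\in S^*$ and blocking no $h\in S^*$.

Problem $(\mathrm P_n)$: Find $(x,y)$ and $(u,v)$, one in $S_n$ and the other in $S_{n+1}$, such that $u\in G(x)$ and $u(x)=y+v$.

Eliminating $v$ from $(\mathrm P_0)$ gives the primal Problem (P) of [4]. Eliminating $y$ from $(\mathrm P_1)$ gives its dual (D). In general $(\mathrm P_{n+1})$ is the dual of $(\mathrm P_n)$.

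**Definition 2.1** The dualization of $F$ *terminates* if $F^{(n+2)}=F^{(n)}$ for some $n\ge1$.

The first inclusion below amounts to a repeated use of [4, Theorem 2.2(i)].

**Theorem 2.1**

(i) *We have $\operatorname{sol}(\mathrm P_n)\subset\operatorname{sol}(\mathrm P_{n+1})$ for $n\ge0$, and $S_n\subset S_{n+2}$ for $n\ge1$.*

(ii) *Let $n\ge1$. If $S_{n+2}=S_n$, then all Problems $(\mathrm P_k)$, $k\ge n$, have the same solutions. Otherwise $\operatorname{sol}(\mathrm P_n)\ne\operatorname{sol}(\mathrm P_{n+1})$ for some constant single-valued $G$.*

(iii) *The map $F_\infty$ with graph $\bigcup_{k\ge1}S_{2k}$ satisfies $F_\infty^{**}=F_\infty$. Its primal and dual problems both have the solution set $\bigcup_n\operatorname{sol}(\mathrm P_n)$.*

(iv) *If $C\cup-C=Y$ and $\operatorname{dom}F^*=\mathcal U$, then $F^{(3)}=F^*$.*

*Proof* (i) No blocking occurs between $S_n$ and $S_{n+1}$. Hence
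$$a\in S_n,\quad b\in S_{n+1},\quad a,b\text{ incident}\quad\Longrightarrow\quad a\in S_{n+2}.\tag{1}$$
This gives the first inclusion. If $n\ge1$, each $a\in S_n$ is incident with some $b\in S_{n-1}$. By (1) we get $b\in S_{n+1}$, and then $a\in S_{n+2}$.

(ii) In the first case the pair $\{S_k,S_{k+1}\}$ is the same for all $k\ge n$. In the second, take $a\in S_{n+2}\setminus S_n$ and an incident $b\in S_{n+1}$. One of them has the form $(u,v)$, and $G\equiv\{u\}$ has the required property.

(iii) Let $S_e=\bigcup_{k\ge1}S_{2k}$ and $S_o=\bigcup_{k\ge0}S_{2k+1}$. By (i), any element of $S_e$ and any element of $S_o$ lie in two consecutive sets, so no blocking occurs between $S_e$ and $S_o$. Each element of either union is incident with an element of the other. Thus $S_o\subset S_e^*$ and $S_e\subset S_o^*$. Conversely, an element of $S_e^*$ incident with a point of $S_{2k}$, $k\ge1$, belongs to $S_{2k+1}$, and similarly for $S_o^*$. Hence $S_e^*=S_o$ and $S_o^*=S_e$, and the assertions follow.

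(iv) Here every set $\operatorname{Max}A$ has at most one point, and $\emptyset\ne F^*(u)\subset F^{(3)}(u)$. □

Part (iv) applies when $Y=\mathbb R$, $C=\mathbb R_+$, $\mathcal U=\mathcal L(X,\mathbb R)$ and the graph of $F$ is nonempty and compact.

## 3 Fenchel Biconjugates of Maps with Finite Graphs

From now on $X=\mathbb R$, $Y$ is Hausdorff, $\mathcal U=\mathcal L(\mathbb R,Y)$, and $C$ is a closed pointed convex cone. Thus the maps $h$ are nonvertical lines. In this section we assume that $Y$ contains a subspace, identified with $\mathbb R^m$, $m\ge2$, such that $C\cap\mathbb R^m=\mathbb R^m_+$.

We write $p=(x_p,y_p)$. The *ray $rp$* is the open half-line that starts at $r$ and passes through $p$.

**Lemma 3.1** *Let $S\subset\mathbb R\times\mathbb R^m$ be finite, and suppose that distinct points of $S$ with the same abscissa are incomparable.*

(i) *$S\subset S^{**}$.*

(ii) *Let $p\in S^{**}$, $r\in S$ and $x_r\ne x_p$. If the line $rp$ is not blocked by $S$, then the ray $rp$ meets $S$.*

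(iii) *Each $p\in S^{**}\setminus S$ lies strictly between two points of $S$ on a line not blocked by $S$.*

*Proof* (i) The line through $r\in S$ with slope $t(1,-1,0,\dots,0)$ is unblocked for large $t$. Apply (1).

(ii) Let $h$ be the line $rp$. Fix $e\in C_0$ and put $\theta(x)=(x-x_r)/(x_p-x_r)$. Suppose that the ray misses $S$. Then $h(x_b)-y_b\notin C$ for all $b\in S$ with $\theta(x_b)>0$. Since $C$ is closed, these points do not block $h+\varepsilon\theta e$ for small $\varepsilon>0$. Neither do the other points of $S$, because $C_0+C\subset C_0$. So $h+\varepsilon\theta e\in S^*$. But $p$ blocks this line, a contradiction.

(iii) Take $h\in S^*$ through $p$, and apply (ii) to a point of $S$ on $h$ nearest to $p$. □

The *level* of $(x,y)\in\mathbb R\times\mathbb R^m$ is $y_1+\dots+y_m$. A point cannot block a line all of whose points have the same level as that point.

**Definition 3.1** A *frame* is a finite set $\Phi\subset\{-1,1\}\times\mathbb R^m$ whose points have a common negative level and whose two fibers have different cardinalities.

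- A point $p$ of level $0$ with $|x_p|<1$ is *hidden* if every line joining $p$ to a point of $\Phi$ is blocked by a point of the opposite fiber of $\Phi$.
- A line of level $0$ is *free* if no point of $\Phi$ blocks it. It is *barred* if both fibers of $\Phi$ contain points that block it.

**Lemma 3.2** *Let $\Phi$ be a frame, $T$ a finite set of hidden points, and $S=\Phi\cup T$. Then $S\subset S^{**}$, and the following hold.*

(a) *Each $p\in S^{**}\setminus S$ lies strictly between two points of $T$ on a free line.*

(b) *If $p\in S^{**}$, $r\in T$, $x_r\neq x_p$ and the line $rp$ is free, then the ray $rp$ meets $T$.*

(c) *Let $p$ be a hidden point on a free line that meets $T$. Suppose that, for each $r\in T$ with $x_r\ne x_p$, the line $rp$ is barred or the ray $rp$ meets $T$. Then $p\in S^{**}$.*

*Proof* The inclusion and (b) follow from Lemma 3.1.

(a) Consider the two points given by Lemma 3.1(iii). They cannot lie one in $\Phi$ and one in $T$, since the points of $T$ are hidden. Suppose that both lie in $\Phi$. Then $p$ has the level of $\Phi$, so every line $rp$ with $r\in\Phi$ is unblocked. By Lemma 3.1(ii), central projection from $p$ maps each fiber of $\Phi$ injectively into the other. This is impossible, as their cardinalities differ.

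(c) The given free line belongs to $S^*$. Suppose that $p$ blocks some $h'\in S^*$, and let $r\in S$ lie on $h'$. Comparing levels shows that $x_r\ne x_p$. Define $h$ and $\theta$ as in the preceding proof. Whether $r\in\Phi$ or $r\in T$, the assumptions give $b\in S$ with $\theta(x_b)>0$ and $h(x_b)-y_b\in C$. Then
$$h'(x_b)-y_b=[h(x_b)-y_b]+\theta(x_b)[h'(x_p)-y_p]\in C_0,$$
which contradicts $h'\in S^*$. □

## 4 Nontermination of Repeated Dualization

**Theorem 4.1** *Let $C$ be a closed pointed convex cone not contained in a line, for example $C=\mathbb R^2_+$. There is a map $F:\mathbb R\to2^Y$ with finite graph such that, for every $k\ge0$, the graph $S_{2k+2}$ consists of $S_{2k}$ and exactly five further points. In particular, the dualization of $F$ does not terminate.*

By Theorem 2.1(ii), for this $F$ and every $n\geq1$ there is a constant $G$ for which converse duality between $(\mathrm P_n)$ and $(\mathrm P_{n+1})$ fails.

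We first collect some plane geometry. Let $\omega=e^{2\pi\mathrm i/5}$, $\rho=(3-\sqrt5)/2$, and
$$\Pi_k=\{(-\rho)^k\omega^j:0\le j\le4\},\qquad\Sigma=\bigcup_{k\in\mathbb Z}\Pi_k .$$
The set $\Sigma$ is a multiplicative group, and the diagonals of $\Pi_k$ cross at the points of $\Pi_{k+1}$. A *chord* of $\Pi_k$ is a side or a diagonal. The chords of $\Pi_k$ miss $0$ and meet $\Sigma$ only in $\Pi_k\cup\Pi_{k+1}$.

Directions are taken modulo $\pi$. Those in $\frac\pi5\mathbb Z$ are called *radial*, and those in $\frac\pi{10}+\frac\pi5\mathbb Z$ are called *principal*. All chords have principal directions. Let $\Delta$ be the set of directions of lines joining two points of $\Sigma$. It consists of the principal directions and the directions
$$\arg(1-q)+j\pi/5,\qquad q\in\Sigma,\ |q|\le\rho,\ j\in\mathbb Z.\tag{2}$$

The convex hull of $\Pi_1$ lies between the two diagonals of $\Pi_0$ issuing from $1$, and contains $\Pi_2,\Pi_3,\dots$ in its interior. So $|\arg(1-q)|\le\pi/10$ in (2), with equality only for points of $\Pi_1$ on those diagonals. This gives the following fact.

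(∗) If $r\in\Pi_j$, $p\in\Pi_k$, $j<k$, and the direction of $rp$ is principal, then $k=j+1$ and $p$ lies on a diagonal of $\Pi_j$ issuing from $r$.

By (2), $\Delta$ contains the radial directions and accumulates only at them. Hence the set $B$ of nonprincipal directions in $\Delta$ is compact. It is also infinite.

**Lemma 4.1** *If $p\notin\Sigma\cup\{0\}$, then the direction of $p-r$ lies outside $\Delta$ for some arbitrarily large $r\in\Sigma$, and also for some arbitrarily small $r\in\Sigma$.*

*Proof* After multiplying by $\omega$ if necessary, $p$ is not real. Let $R\in\Sigma$ be large and positive, and suppose that the direction of $R-p$ is in $\Delta$. By (2), there is $q\in\Sigma$ with $|q|\le\rho R$ and
$$\frac{\operatorname{Im}q}{R-\operatorname{Re}q}=\frac{\operatorname{Im}p}{R-\operatorname{Re}p}.$$
Thus $\frac12\le\operatorname{Im}q/\operatorname{Im}p\le2$. Nonreal elements of $\Sigma$ satisfy $|\operatorname{Im}q|\ge|q|\sin(\pi/5)$, so only finitely many $q$ can occur. Each line $pq$ meets the real axis at most once. Therefore only finitely many large $R$ are exceptional.

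For the second assertion, suppose first that the direction of $p$ is not radial. As $r\to0$ in $\Sigma$, the direction of $p-r$ tends to that of $p$ without being equal to it, so it eventually lies outside $\Delta$. If the direction of $p$ is radial, apply the first assertion to $1/p$. Indeed, the directions of $p-r$ and $1/p-1/r=(r-p)/(pr)$ then differ by a multiple of $\pi/5$. □

**Lemma 4.2** *There are an integer $n\geq1$ and a compact set $\Theta$ of directions, disjoint from $B$ and containing the principal directions, with the following property. If $p\notin\Sigma$ lies on a chord of $\Pi_j$, then each of the sets $\Pi_{j-n}\cup\dots\cup\Pi_j$ and $\Pi_j\cup\dots\cup\Pi_{j+n}$ contains a point $r$ such that the direction of $rp$ is in $\Theta\setminus\Delta$.*

*Proof* By scaling we may take $j=0$. The union of the chords of $\Pi_0$ is compact, so it suffices to find $n$ and $\Theta$ for a neighborhood of each of its points $p_0$.

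If $p_0\notin\Sigma$, use Lemma 4.1 and the closedness of $\Delta$. If $p_0\in\Sigma$, at least two chords pass through $p_0$. Let $p\ne p_0$ be near $p_0$ on one of them, and let $r\ne p_0$ be an endpoint of another. The direction of $rp$ is close to a principal direction but different from it. Since the principal directions are isolated in $\Delta$, this suffices. □

*Proof of Theorem 4.1* Two independent vectors of $C$ span a plane that meets $C$ in a copy of $\mathbb R^2_+$. So Sect. 3 applies with $m=2$.

The disjoint compact sets $B$ and $\Theta$ cannot cover the circle of directions. Choose coordinates $(x,s)$ in $\mathbb C$ so that neither set contains the vertical direction, and regard both as compact sets of slopes. Identify $(x,s)$ with the point $(x,(s,-s))$ of level $0$.

Take $0<2\beta<\operatorname{dist}(B,\Theta)$, and take finite $\beta/2$-nets $N_+,N_-\subset B$ of $B$ with different cardinalities. Let $\Phi$ consist of the points
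$$(1,(\sigma-\beta,-\sigma-\beta)),\ \sigma\in N_+,\qquad(-1,(-\sigma-\beta,\sigma-\beta)),\ \sigma\in N_-.$$
For each point of $\Phi$ there is a point in the opposite fiber such that the sum of their $y$-parts has both coordinates negative. Hence all points of level $0$ near the origin are hidden.

The point of $\Phi$ over $\pm1$ with parameter $\sigma$ blocks the line $s=ax+b$ exactly when $|a\pm b-\sigma|\le\beta$. Rescale the coordinates $(x,s)$ so that the convex hull of $\Pi_0$ is sufficiently small. Then its points are hidden, and every line meeting it with slope in $B\cup\Theta$ has $|b|<\beta/2$. Such a line is barred if its slope is in $B$, and free if its slope is in $\Theta$.

Put $T_k=\Pi_0\cup\dots\cup\Pi_k$. We claim that
$$(\Phi\cup T_k)^{**}=\Phi\cup T_{k+1},\qquad k\ge2n.\tag{3}$$
Let $p$ be a point of the left side not in $\Phi\cup T_k$. By Lemma 3.2(a) and (∗), $p$ lies on a chord of some $\Pi_j$ with $0\le j\le k$. Suppose that $p\notin\Sigma$. As $k\ge2n$, one of the two sets in Lemma 4.2 is contained in $T_k$. So there is $r\in T_k$ such that the line $rp$ is free and contains no second point of $\Sigma$. This contradicts Lemma 3.2(b). Hence $p\in\Sigma$, and so $p\in\Pi_{k+1}$.

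Conversely, each $p\in\Pi_{k+1}$ lies on a diagonal of $\Pi_k$, whose line is free. If $r\in T_k$ and the line $rp$ is not barred, then by (∗) the ray $rp$ reaches the other end of a diagonal of $\Pi_k$. Lemma 3.2(c) now gives (3).

The map with graph $\Phi\cup T_{2n}$ has the required properties. □

## 5 Undecidability in Repeated Dualization

**Theorem 5.1** *There are integers $m,N$ and a continuous piecewise affine single-valued map $G:\mathbb R\to\mathcal L(\mathbb R,\mathbb R^m)$ such that, for $Y=\mathbb R^m$ and $C=\mathbb R^m_+$, the following questions are undecidable for maps $F$ whose graph consists of $N$ rational points.*

(i) *Does the dualization of $F$ terminate?*

(ii) *Does some Problem $(\mathrm P_n)$ have a solution?*

*Moreover, among such maps whose dualization terminates, the least $n$ with $F^{(n+2)}=F^{(n)}$ is bounded by no computable function of $F$.*

We first build frames that bar prescribed lines. We then encode a machine as a recursion on finite sets of vectors, and finally realize this recursion by biconjugation.

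**Lemma 5.1** *Let $W=\mathbb R^d$, and let $O\subset W$ be a nonempty finite union of rational polytopes. Let $\mathcal P$ be the union of the kernels of rational linear forms $\pi_1,\dots,\pi_4$ on $\mathbb R\times W$. There are an integer $m$, an injective rational linear map $J(x,w)=(x,a(x,w))$ into level $0$ of $\mathbb R\times\mathbb R^m$, a rational frame $\Phi$, and a convex neighborhood $\mathcal N$ of the origin of $\mathbb R\times W$ such that:*

(i) *for an affine map $h:\mathbb R\to W$ and $\xi=\pm1$, the line $Jh$ is blocked by the fiber of $\Phi$ over $\xi$ if and only if $\xi h(\xi)\in O$;*

(ii) *$Jp$ is hidden for all $p\in\mathcal N\cap\mathcal P$;*

(iii) *if $T\subset\mathcal N\cap\mathcal P$ is finite and $p\in\mathcal N\setminus\mathcal P$, then $Jp\notin(\Phi\cup JT)^{**}$.*

*Proof* Write $O$ as a union of nonempty polytopes $O_j=\{w:\varphi_{jl}(1,w)\ge0\text{ for all }l\}$, with rational linear forms $\varphi_{jl}$. Let the first three components of $a$ be zero. Let the others be the forms $\varphi_{jl},-\varphi_{jl},\pi_i,-\pi_i$, each in its own coordinate. Then $J$ has level $0$, and it is injective because $O_1$ is bounded.

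Choose a rational $M>0$ that bounds the absolute values of all components of $a$ on $\{1\}\times O$. The frame is given by the following table.

| point | $x$ | $y_1$ | $y_2$ | coordinates equal to $0$ |
|---|---|---|---|---|
| $b_j^+$ | $1$ | $-M$ | $-M$ | those of $\varphi_{jl}$, for all $l$ |
| $b_j^-$ | $-1$ | $-M$ | $-M$ | those of $-\varphi_{jl}$, for all $l$ |
| $s_i$ $(1\le i\le4)$ | $1$ | $-3M$ | $M$ | those of $\pi_i$ and $-\pi_i$ |
| $r'$ | $-1$ | $M$ | $-2M$ | none |
| $r$ | $-1$ | $2M$ | $-2M$ | all after the third |

The unspecified coordinates after the third equal $-M$. The third coordinates are negative rationals chosen to give a common negative level. The cardinalities of the two fibers differ by two.

(i) The points $s_i,r',r$ have a positive entry where $a$ vanishes, so they never block $Jh$. The point $b_j^+$ blocks $Jh$ exactly when $h(1)\in O_j$. Since $a(-1,h(-1))=-a(1,-h(-1))$, the point $b_j^-$ blocks $Jh$ exactly when $-h(-1)\in O_j$.

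(ii) In each of the pairs $(b_j^+,b_j^-)$ and $(s_i,r')$, the sum of the $y$-parts has all coordinates negative. So, for small $p$, the line joining $Jp$ to either member is blocked by the other.

It remains to consider the line $g$ through $r$ and $Jp$. As $p\to0$ we have $g(1)\to-y_r$, and the coordinates of $g(1)$ belonging to $\pm\pi_i$ equal $\pm2\pi_i(p)/(1+x_p)$. Thus, for small $p$, the point $s_i$ blocks $g$ exactly when $\pi_i(p)=0$. This proves (ii).

(iii) Now no $s_i$ blocks $g$. No $b_j^+$ does, by the first coordinate, and no point over $-1$ does, by levels. For $x\ne x_p$, the first two coordinates of $g(x)$ have opposite signs. Over $x_p$, the points of $JT$ differ from $Jp$ and have its level. Hence no point of $JT$ blocks $g$ or lies on it. The level increases along $g$, so the ray from $r$ through $Jp$ also misses $\Phi$. Apply Lemma 3.1(ii). □

A *two-counter machine* has a finite set $Q$ of states, including distinct states $q_0,q_f$, and finitely many edges $\alpha:q\to q'$. Each edge has an increment $\delta_\alpha\in\{0,\pm1\}^2$ and a guard $D_\alpha$. Both $D_\alpha$ and $D_\alpha+\delta_\alpha$ are products of two sets chosen from $\{0\}$, $[0,\infty[$, $[1,\infty[$. For each integer vector $c\in D_\alpha$, the edge gives a step $(q,c)\to(q',c+\delta_\alpha)$.

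The machine is *deterministic and reversible* if at most one step leaves, and at most one step enters, each configuration. It *accepts* $c$ if the run from $(q_0,c)$ reaches $q_f$. We use the following consequence of Morita's theorem [10], stated in [12, Corollary 1]:

> There is a deterministic and reversible two-counter machine whose set of accepted inputs $c\in\mathbb N^2$ is undecidable.

Fix such a machine and delete the edges leaving $q_f$. Replace each edge $\alpha$ by a path of three edges, the first with the data of $\alpha$ and the other two with guard $D_\alpha+\delta_\alpha$ and increment $0$. We may thus assume that the underlying undirected graph has no loops or multiple edges.

Let $\Lambda$ be the real vector space with a basis vector $e_q$ for each state and $g_\alpha$ for each edge. Put $E=\Lambda\times\mathbb R^2$, with the maximum norm. The *label* $\ell(w)$ of $w\in E$ is its $\Lambda$-component. The *weight* of $w$ is the sum of its $e_q$-coordinates. A configuration $(q,c)$ is identified with $(e_q,c)$, and $g_\alpha$ with $(g_\alpha,0)$. For $\alpha:q\to q'$ put
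$$z_\alpha=(e_{q'}-e_q,\delta_\alpha),\qquad L_\alpha=\{\pm z_\alpha,\pm(z_\alpha+g_\alpha),\pm g_\alpha\}.$$
Each $L_\alpha$ is a linear image of a regular hexagon, so each vertex is the sum of its two neighbors. Let $L=\bigcup_\alpha L_\alpha$, $L^0=\bigcup_\alpha\{\pm z_\alpha\}$ and $L^1=L\setminus L^0$.

Let $\Gamma=\Gamma_0\cup\Gamma_1\cup\Gamma_2$, where:

- $\Gamma_0$ consists of the vectors having the label of $z_\alpha-g_\alpha$, $z_\alpha+2g_\alpha$ or $2z_\alpha+g_\alpha$ for some $\alpha$ (the short diagonals of $L_\alpha$);
- $\Gamma_1$ consists of the vectors $(e_q,c)-z_\alpha$, where $\alpha$ leaves $q$ and $c\in D_\alpha$;
- $\Gamma_2$ consists of the vectors with label $2e_{q_f}-\ell(b)$, where $b\in L^1$.

A vector is *good* if it is a nonzero real multiple of an element of $\Gamma$. Elements of $\Gamma_i$ have weight $i$. Their labels are integer vectors of norm at most $3$ with some coordinate equal to $\pm1$. So, for a good vector with integer label, the multiplier is an integer.

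**Lemma 5.2** *Let $a,b\in L$, and let $t=(e_q,c)$ be a configuration.*

(i) *No good vector has label $\ell(a)$ or $\ell(t)$.*

(ii) *$a-b$ is good if and only if $a,b$ are the two neighbors of a vertex of some $L_\alpha$.*

(iii) *If $2a-b$ is good, then $b-a\in L$.*

(iv) *$t-a$ is good if and only if $t\to t+a$ is a step.*

(v) *If $2a-t$ is good, then $t-a\to t$ is a step.*

(vi) *$2t-b$ is good if and only if $q=q_f$ and $b\in L^1$.*

*Proof* Suppose that $a-b$ or $2a-b$ is good. Its weight is $0$, so its label is parallel to a short diagonal of some $\ell(L_\alpha)$ and has a nonzero $g_\alpha$-coordinate. Hence one of $a,b$ is in $L_\alpha$, and the label of the other is in the span of $\ell(L_\alpha)$. Since the graph is simple, both are in $L_\alpha$.

In a regular hexagon, $a-b$ is a nonzero multiple of a short diagonal exactly when the angle between $a$ and $b$ is $2\pi/3$. For $2a-b$ this happens exactly when the angle is $\pi/3$, and then $b-a$ is a vertex. No vertex is parallel to a short diagonal. This proves (ii), (iii) and the first half of (i).

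A good vector of weight $1$ with integer label lies in $\Gamma_1$. Its label is therefore $2e_{q_1}-e_{q_2}$ for some $\alpha:q_1\to q_2$. This differs from $e_q$, which completes (i).

If $t-a$ has this label, then $q=q_1$, since $\|\ell(a)\|=1$. Hence $a=z_\alpha$ and $c\in D_\alpha$. This gives (iv), the converse being immediate. If $t-2a$ has this label, reduction modulo $2$ gives $q=q_2$. Hence $a=z_\alpha$, and $t-a=(e_{q_1},c')$ with $c'\in D_\alpha$. This gives (v).

Finally, $2t-b$ has weight $2$ and its label is not divisible by $2$. So it is good exactly when $2e_q-\ell(b)=2e_{q_f}-\ell(b')$ for some $b'\in L^1$. In that case $b$ and $b'$ have the same $g$-coordinates, so $b-b'$ is $0$ or $\pm z_\alpha$. By parity $b=b'$, and then $q=q_f$. □

Let $t_0=(e_{q_0},c),t_1,\dots$ be the run on input $c$. Put $\widehat V_k=L\cup\{t_k\}$, or $\widehat V_k=L$ if $t_k$ is undefined. Let $V_0=\widehat V_0$. Let $V_{k+1}$ consist of the sums $p=v+v'$, with $v,v'\in V_k$ and $v-v'$ good, that satisfy
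$$r\in V_k,\quad 2r-p\text{ good}\quad\Longrightarrow\quad p-r\in V_k.\tag{4}$$

**Lemma 5.3** *If $c$ is not accepted, then $V_k=\widehat V_k$ for all $k$. If $t_n$ has state $q_f$, then $V_k=\widehat V_k$ for $k\le n$, $V_{n+1}=L^0$, and $V_k=\emptyset$ for $k\ge n+2$. In both cases, $v+v'\in\widehat V_{k+1}$ whenever $v,v'\in V_k$ and $v-v'$ is good.*

*Proof* Suppose that $V_k=\widehat V_k$. By Lemma 5.2(ii), (iv) and determinism, the sums in question form exactly $\widehat V_{k+1}$. We check (4) in the four possible cases.

- For $r,p\in L$, it holds by Lemma 5.2(iii).
- For $r\in L$ and $p=t_{k+1}$, it holds by Lemma 5.2(v) and reversibility.
- For $r=t_k$ and $p=t_{k+1}$, we have $p-r\in L$.
- For $r=t_k$ and $p\in L$, the vector $p-r$ has weight $-1$ and is not in $V_k$. By Lemma 5.2(vi), condition (4) fails exactly when $t_k$ has state $q_f$ and $p\in L^1$.

Finally, no two elements of $L^0$ have a good difference. □

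We need an open version of the set of good vectors. Put $\eta=1/25$ and
$$\Omega=\{\lambda(\gamma+w'):\lambda\ne0,\ \gamma\in\Gamma,\ \|w'\|<\eta\}.$$

**Lemma 5.4** *Let $d\in E$ be an integer vector with $0<\|\ell(d)\|\le3$.*

(i) *If $\|\ell(w)\|<\eta$ and $d+w\in\Omega$, then $\ell(d)$ is the label of a good vector.*

(ii) *If $\|w\|<\eta$, then $d+w\in\Omega$ if and only if $d$ is good.*

*Proof* (i) Write $d+w=\lambda(\gamma+w')$. A label coordinate at which $\gamma$ equals $\pm1$ shows that $|\lambda|<4$. So $\|\ell(d-\lambda\gamma)\|<5\eta$. The same coordinate gives an integer $\lambda_0$ with $|\lambda-\lambda_0|<5\eta$. The integer vector $\ell(d-\lambda_0\gamma)$ has norm less than $20\eta<1$, so it vanishes. In particular $\lambda_0\ne0$.

(ii) If $d$ is good, its multiplier is a nonzero integer, and so $d+w\in\Omega$. Conversely, let $d+w\in\Omega$ and continue the argument of (i). Only the case $\gamma\in\Gamma_1$ needs attention. For a fixed edge, each counter coordinate of $\gamma$ ranges independently over a point or half-line $I$, with an integer endpoint of modulus at most $2$. The corresponding coordinate of $d$ is within $5\eta$ of $\lambda I$. As $\lambda$ and $\lambda_0$ have the same sign, it is within $15\eta<1$ of $\lambda_0I$. Being an integer, it lies in $\lambda_0I$. Thus $d/\lambda_0\in\Gamma_1$. □

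*Proof of Theorem 5.1*

*Step 1: The frame.* In the plane of points $\tau=x+\mathrm is$, consider the squares
$$K_k=\{(2+\mathrm i)\,\mathrm i^j((1+\mathrm i)/2)^k:0\le j\le3\},\qquad k\ge0.$$
The set $K_{k+1}$ consists of the midpoints of the sides of $K_k$, and $K_{k+2}=\frac12K_k$. All these points lie on four *axes* through $0$, whose slopes form the set $\mathcal A=\{\frac12,-2,3,-\frac13\}$. We use three elementary facts.

- **(K1)** Each side is parallel to an axis, and its relative interior meets the axes only at its midpoint.
- **(K2)** A line that is parallel to an axis, misses $0$, and contains two points of $\bigcup_kK_k$ contains exactly three. They are the ends and the midpoint of a side.
- **(K3)** There is $\kappa>0$ such that any $\tau\in K_k$ and $\tau'\in K_{k+n}$, $n\ge0$, with different abscissae satisfy $|\operatorname{Re}(\tau-\tau')|\ge\kappa2^{-k/2}$. The slopes of the lines $\tau\tau'$ are bounded in modulus by an integer $R$, and only finitely many slopes occur with $n\le5$.

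For (K1) and (K2), divide by $2+\mathrm i$: the points become $2^{-j}(\pm1,0)$, $2^{-j}(0,\pm1)$ and $2^{-j-1}(\pm1,\pm1)$, $j\ge0$. For (K3), scale to $k\in\{0,1\}$ and note that no point of $K_0\cup K_1$ has abscissa $0$.

Choose a rational $0<\eta_1<1/4$ such that each of the finitely many slopes in (K3) either lies in $\mathcal A$ or has distance more than $2\eta_1$ from $\mathcal A$. Put
$$U=\{s:0<\operatorname{dist}(s,\mathcal A)<\eta_1\},\qquad U'=\,]R+1,R+3[\,.$$
Let $\Omega'$ be the set of $w\in E$ whose weight and $e_{q_f}$-coordinate have a positive product. In $W=\mathbb R\times E$ put
$$O=\big([-R-3,R+3]\times\{\|w\|\le1\}\big)\setminus\big((U\times\Omega)\cup(U'\times\Omega')\big).$$
This set is compact and is defined by a Boolean combination of rational linear inequalities. It is therefore a finite union of rational polytopes. Apply Lemma 5.1 to $O$ and the four forms $s-\sigma x$, $\sigma\in\mathcal A$. We identify $\mathbb R\times W=\mathbb C\times E$ with its image under $J$. Nothing so far depends on the input $c$.

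*Step 2: Free and barred lines.* Put $\varepsilon=\varepsilon_0/(1+\|c\|)$, where $\varepsilon_0>0$ is a small rational number. For $\tau\in K_k$ write
$$[\tau,v]=(\varepsilon\tau,\varepsilon^22^{-k}v).$$
If $v\in\widehat V_k$, then $\|v\|\le k+1+\|c\|$, and so
$$\varepsilon2^{-k/2}\|v\|\le2\varepsilon_0.\tag{5}$$
All the estimates below are uniform in $c$, $k$ and $n$, so one value of $\varepsilon_0$ serves for all inputs. In particular, we may assume that these points lie in $\mathcal N\cap\mathcal P$ and have abscissae in $]-\frac12,\frac12[$.

Let $h=(h_s,h_E)$ be the line through $[\tau,v]$ and $[\tau',v']$, where $\tau\in K_k$, $v\in\widehat V_k$, $\tau'\in K_{k+n}$, $v'\in\widehat V_{k+n}$, and the abscissae $x,x'$ of the two points differ.

**Claim.** *The line $h$ is free if $\tau,\tau'$ lie on a common side and $2^nv-v'$ is good. Otherwise it is barred.*

Let $\xi=\pm1$. By (K3) and (5), both $h_s(0)$ and $h_E(\xi)$ are $O(\varepsilon_0)$. So we may assume $|h_s(0)|<\eta_1$ and $\|h_E(\xi)\|\le1$. Also $\xi h_s(\xi)=\sigma+\xi h_s(0)$, where $\sigma$ is the slope of $\tau\tau'$. By Lemma 5.1(i), the fiber over $\xi$ therefore blocks $h$ if and only if $\xi h(\xi)\notin U\times\Omega$.

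The vector $h_E(\xi)$ is a nonzero multiple of
$$2^nv-\mu v',\qquad\mu=\frac{\xi-x}{\xi-x'}\ne1.$$
Here $\mu-1=O(\varepsilon2^{-k/2})$. By (5) we may assume that $|\mu|\le2$, and that $\|(\mu-1)v'\|<\eta$ when $n\le1$. There are three cases.

1. *$n\ge6$.* Then $\|\ell(\mu2^{-n}v')\|\le1/32<\eta$. By Lemmas 5.4(i) and 5.2(i), $h_E(\xi)\notin\Omega$. So $h$ is barred.
2. *$n\le5$, and $\tau,\tau'$ are not on a common side.* By (K2), either $\sigma\notin\mathcal A$, or $\sigma\in\mathcal A$ and $h_s(0)=0$. In both cases $\xi h_s(\xi)\notin U$. So $h$ is barred.
3. *$\tau,\tau'$ are on a common side.* Then $n\le1$ and $\xi h_s(\xi)\in U$. If $n=0$ and $v=v'$, then $h_E(\xi)$ is a multiple of $v$ and lies outside $\Omega$, as in the first case. Otherwise $d=2^nv-v'$ has a nonzero label of norm at most $3$. By Lemma 5.4(ii), $h_E(\xi)\in\Omega$ exactly when $d$ is good.

This proves the Claim.

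*Step 3: The iterated biconjugates.* Put
$$T_k=\{[\tau,v]:\tau\in K_j,\ v\in V_j,\ 0\le j\le k\}.$$
Let $F_c$ have the graph $\Phi\cup T_0$. This graph is computable from $c$ and consists of $N=|\Phi|+4(|L|+1)$ rational points. We show that
$$(\Phi\cup T_k)^{**}=\Phi\cup T_{k+1},\qquad k\ge0.\tag{6}$$

Let $P$ be a point of the left side not in $\Phi\cup T_k$. By Lemma 3.2(a) and the Claim, $P$ lies strictly between two points of $T_k$ over a side $\tau_1\tau_2$ of some $K_j$, $j\le k$. By Lemma 5.1(iii) and (K1), $P$ lies over the midpoint $\tau$ of that side. The two points therefore lie over its ends. Hence $P=[\tau,p]$, where $p=v+v'$ with $v,v'\in V_j$ and $v-v'$ good.

Suppose that $p\notin V_{j+1}$. By (4) there is $r\in V_j$ with $2r-p$ good and $p-r\notin V_j$. Since $p\in\widehat V_{j+1}$, the Claim shows that the line joining $[\tau_1,r]$ to $P$ is free. By (K2), the corresponding ray can meet $T_k$ only at $P$ or at $[\tau_2,p-r]$. Neither point is in $T_k$, contrary to Lemma 3.2(b). Thus $P\in T_{k+1}$.

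Conversely, let $P=[\tau,p]$, where $p\in V_{k+1}$ and $\tau$ is the midpoint of a side $\tau_1\tau_2$ of $K_k$. Then $P$ is hidden and lies on a free line through two points of $T_k$. Suppose that a nonvertical line joining a point of $T_k$ to $P$ is not barred. By the Claim, after exchanging $\tau_1,\tau_2$ if necessary, that point is $[\tau_1,r]$ with $2r-p$ good. By (4), the ray reaches $[\tau_2,p-r]\in T_k$. Lemma 3.2(c) completes the proof of (6).

By (6) and Lemma 5.3, the dualization of $F_c$ terminates if and only if $c$ is accepted. Hence question (i) is undecidable. Moreover, $F_c^{(2k+2)}\ne F_c^{(2k)}$ as long as $t_k$ is defined. A computable bound on the termination index would thus bound the length of accepting runs and decide acceptance.

*Step 4: Solvability.* Let $u_0\in\mathbb R^m$ be the slope of the image under $J$ of a line with slope $(R+2,0)\in W$. Let $\psi$ be a continuous piecewise affine function with $\psi=0$ on $[-\frac12,\frac12]$ and $\psi(\pm1)=\pm1$. Put
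$$G(x)=u_0-M'\psi(x)(1,\dots,1).$$
For large $M'$, the line through any $b\in\Phi$ with slope $G(x_b)$ is blocked by the opposite fiber. So no point of $\Phi$ occurs in a solution of any $(\mathrm P_{2k})$.

Now let $\tau\in K_j$ and $v\in V_j$, and let $h$ be the line through $[\tau,v]$ with slope $u_0$. For small $\varepsilon_0$ we have $\xi h_s(\xi)\in U'$, while $h_E\equiv\varepsilon^22^{-j}v$. So $h$ is free if $v\in\Omega'$, and barred otherwise. Elements of $L$ have weight $0$, so $v\in\Omega'$ exactly when $v$ is a configuration with state $q_f$.

Consequently, $(\mathrm P_{2k})$ has a solution if and only if $c$ is accepted within $k$ steps. By Theorem 2.1(i), some $(\mathrm P_n)$ has a solution if and only if $c$ is accepted. Hence question (ii) is undecidable. □
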